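# Nonlinear Unknown Input Observability from Long Records: The Exact Criterion for Controllable Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank conditions for unknown input observability describe trajectories along which certain matrices keep a constant rank. An open set of longer trajectories may cross the hypersurfaces where these ranks drop. The output can then determine quantities that the rank conditions classify as unobservable. This paper determines exactly what is gained. Systems and inputs are real analytic, and observability is local in both the initial state and the unknown input.

For any such system, and for an open dense set of experiments of any duration, we prove that the indistinguishable initial states form a manifold, and we identify its tangent space. For controllable systems we then solve the problem for records of unrestricted length. The directions that remain hidden form the largest controlled invariant bundle that can be kept invariant *without poles*, and one experiment with polynomial inputs reveals everything else. No invertibility, relative degree or nondegeneracy of the singularities is assumed. We also show that no algebraic test of bounded order can replace this criterion.

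# 1. Introduction

Observability asks what the inputs and outputs recorded on a time interval say about the state. With known inputs, the local answer is the rank condition of Hermann and Krener [8]. With unknown inputs, the linear case goes back to Basile and Marro [1]. In the nonlinear case one can append derivatives of the unknown inputs to the state and test a rank [17, 20]. Martinelli [14] gave a finite procedure intended for every system, and developed it for identifiability [15] and estimation [16].

These procedures work at generic points, or on an open set where the relevant ranks are constant. In [14] the central rank is that of the unknown input reconstructability matrix. The definition of an observable function, however, allows any time interval [14, Definition 2.1]. The restriction to constant rank matters for two reasons.

- The rank may drop on a hypersurface. Crossing a hypersurface transversally is stable under perturbation, so it cannot be dismissed as nongeneric.
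- At a crossing, the unknown input may be unable to compensate for an error in the state. A long record can then contain information that no short generic record contains.

A negative verdict of a rank test therefore leaves open whether a longer experiment would succeed. This paper answers that question for controllable analytic systems.

Several ideas used here are known. Hirschorn and Davis [9] found compatibility conditions on outputs at singular points in tracking problems. Ilchmann and Mehrmann [10] studied the singular times of linear analytic systems, and the module description of linear systems is that of Fliess [5]. Hautus [7] studied controlled invariance over rings. Sussmann [21] proved that one experiment suffices when all inputs are known. Gauthier and Kupka [6] treated generic systems with more outputs than inputs, whereas here the system is fixed and arbitrary. We know of no earlier necessary and sufficient condition for long records with unknown inputs.

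Chapter 2 states the problem. Chapter 3 treats a single record, and Chapter 4 treats records of unrestricted length. Chapter 5 concerns smooth unknown inputs. Chapter 6 contains applications, and Chapter 7 concludes. The new results are the following.

1. For every analytic system, a description of the locally indistinguishable initial states along a generic record, crossings included (Theorem 3.1).
2. For every controllable analytic system, the exact observability codistribution for long records, and one experiment that attains it (Theorems 4.1 and 4.2). Constant unknown parameters are allowed, outside a meagre set of values.
3. A local Lipschitz estimate for smooth inputs, when the record hides no direction and a square reconstructability determinant has only simple zeros (Theorem 5.1).
4. A proof that no algebraic test of bounded order decides the problem (Proposition 6.3).

# 2. System Characterization and the Problem of Long Records

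## 2.1 Basic equations

We consider

$$\dot x=F(x,u,w)=g^0(x)+\sum_{i=1}^{m_u}f^i(x)u_i+G(x)w,\qquad y=h(x).\tag{2.1}$$

The state lies in a connected open set $M\subset\mathbb R^n$, and all the data are real analytic. The input $u$ is known and $w\in\mathbb R^m$ is unknown. Constant unknown parameters are part of the state.

An *experiment* $e=(x_0,u,w)$ consists of an initial state and analytic inputs on $[0,T]$ for which the solution exists. Two experiments are *indistinguishable* if they have the same $u$ and $y$. The known input is thus one given signal, which is the passive viewpoint of [16]. The viewpoint of [14] is active, and the two coincide when $m_u=0$.

A property holds *near* $e$ if, for every complex neighbourhood of $[0,T]$, it holds after any small enough change of $x_0$ and any change of the inputs that is holomorphic and small enough on that neighbourhood. This defines the open sets of experiments. All our density statements are obtained by moving $x_0$ and adding small polynomials to the inputs.

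## 2.2 A simple illustrative example

Consider an oscillator with unknown stiffness $w(t)$ and unknown constant damping coefficients $c_i$:

$$\dot x_1=x_2,\qquad \dot x_2=-w\,x_1-\sum_{i=1}^{l}c_ix_2^i,\qquad y=x_1.\tag{2.2}$$

While $x_1\ne0$, any other coefficients $c_i'$ give the same output if the stiffness is replaced by $w+\sum(c_i-c_i')x_2^i/x_1$. So any correct test on that set declares all the $c_i$ unobservable.

At a zero of $y$, however, we have $\ddot y=-\sum c_i\dot y^{\,i}$. Any $l$ zeros with distinct nonzero velocities determine all the coefficients, and such records form an open set.

## 2.3 Observable functions and hidden variations

**Definition 2.1.** An experiment $e$ *determines* a function $\theta(x)$ if $\theta(x_0')=\theta(x_0)$ for every indistinguishable experiment $e'$ near $e$. The function is *observable from long records* if, for some $T$, it is determined by every experiment in a nonempty open set.

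Put $A=\partial_xF$ and $C=\partial_xh$.

**Definition 2.2.** A *hidden variation* along $e$ is an analytic pair $(\xi,\omega)$ such that

$$\dot\xi=A\xi+G\omega,\qquad C\xi=0.\tag{2.3}$$

We denote by $V(e)\subset\mathbb R^n$ the space of values $\xi(0)$ of the hidden variations defined on all of $[0,T]$.

## 2.4 The singular set and the case without crossings

Consider the ring of functions that are analytic in $x\in M$ and polynomial in finitely many derivatives of $u,w$. Let $\mathcal K$ be its field of fractions, and let $\mathsf D$ be the total time derivative along (2.1). The controlled invariant subspace algorithm, run over $\mathcal K$, is the following.

**Algorithm 2.1.**

$$\mathcal V_0=\ker C,\qquad \mathcal V_{j+1}=\{X\in\mathcal V_j:\ \mathsf DX-AX\in\mathcal V_j+\operatorname{im}G\}.$$

It reaches its limit $\mathcal V\subset\mathcal K^n$ in at most $n$ steps.

We call $q=(x,u,\dots,u^{(k-1)},w,\dots,w^{(k-1)})$ the *jet*, with $k\ge1$ large enough for the next lemma. The *full jet* includes all derivatives. A function of the full jet always depends on finitely many of them.

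**Lemma 2.1.** There are a nonzero function $\delta(q)$ in the ring, matrices $\alpha,\mathcal A,\Pi$, and matrices $\beta,Q$ of differential operators, with the following properties. Their coefficients are functions of $q$ whose denominators are powers of $\delta$. Off the *singular set* $\Sigma=\{\delta=0\}$, the space $\mathcal V$ is a vector bundle, and along any trajectory:

(a) the values $\xi(t)$ of the hidden variations defined near $t$ fill exactly $\mathcal V(q(t))$;

(b) the formulas

$$a=\alpha\xi,\quad \phi=\beta(\xi,\omega),\qquad\qquad(\xi,\omega)=\Pi a+Q\phi\tag{2.4}$$

are inverse bijections between hidden variations and analytic pairs $(a,\phi)$, where $\phi$ is arbitrary and

$$\dot a=\mathcal A(q)\,a,\qquad a\in\mathbb R^d.\tag{2.5}$$

*Proof.* Let the columns of $X$ be a basis of $\mathcal V_j$. If $\xi=X\zeta$, then (2.3) gives $(\mathsf DX-AX)\zeta=G\omega-X\dot\zeta$, so $\xi\in\mathcal V_{j+1}$. Hence $\xi\in\mathcal V$.

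Now let $X$ be a basis of $\mathcal V$, and write $\mathsf DX-AX=GK+XN$. Let $L$ be a basis of $G^{-1}\mathcal V$, with $GL=XB$. Then (2.3) is equivalent to

$$\xi=X\zeta,\qquad\omega=K\zeta+L\chi,\qquad\dot\zeta=-N\zeta+B\chi.\tag{2.6}$$

Thus the left $\mathcal K[\mathsf D]$-module $\mathcal M$ presented by (2.3) has the $\mathcal K$-basis $\zeta,\chi,\dot\chi,\dots$. Since $\mathcal K[\mathsf D]$ is a principal ideal domain, $\mathcal M$ is the direct sum of its torsion submodule and a free module [3, 5]. An element that involves $\chi$ or its derivatives is not torsion. So the torsion submodule has a $\mathcal K$-basis of the form $a=\alpha\xi$. Let $\phi$ be a basis of a free complement.

Finally, let $\delta$ contain the denominators and pivots of these finitely many identities. All of them then specialize to trajectories off $\Sigma$. ◀

For an experiment that avoids $\Sigma$ we obtain $V(e)=\mathcal V(q(0))$. Hence $\mathcal O=\mathcal V^\perp$ is the observability codistribution for such records.

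## 2.5 Crossings and good experiments

Let $\Lambda\subset M$ be a connected analytic submanifold to which all the vector fields are tangent, and over which $\delta\not\equiv0$. The main cases are $\Lambda=M$ and a set of fixed parameter values. Jets are now taken over $\Lambda$, but $\xi$ still ranges in $\mathbb R^n$. The jet obeys

$$\dot q=Z_0(q)+\sum_iv_iZ_i,\qquad v=(u^{(k)},w^{(k)}),\tag{2.7}$$

where the $Z_i$ are coordinate fields. A *path* is a trajectory of (2.7) on a compact interval with piecewise analytic $v$. It is *admissible* if its endpoints and switching points are off $\Sigma$. It then meets $\Sigma$ at finitely many times, called *crossings*.

A solution of (2.5) *passes* a crossing if it equals $\alpha\xi$ for a hidden variation that is analytic at the crossing. It is then meromorphic there, which continues it beyond the crossing. Let $S(\gamma)$ and $S^+(\gamma)$ be the spaces of initial and final values of the solutions that pass all the crossings of $\gamma$. Transport is an isomorphism between them.

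A crossing is *transversal* if locally $\delta=\sigma^\nu\cdot(\text{unit})$, with $\sigma(q)$ analytic and $\mathsf D\sigma\ne0$ at the crossing. The multiplicity $\nu$ is arbitrary. We call $\{\sigma=0\}$ a *wall*, and the full jet at the crossing a *wall jet*.

Place such a crossing at $t=0$. Choose an integer $b$, valid for all nearby wall jets, with two properties:

- analytic $(\xi,\omega)$ give $a,\phi$ with poles of order at most $b$;
- $\Pi a+Q\phi$ is analytic whenever $a,\phi=O(t^b)$.

For Laurent series $a,\phi$ with poles of order at most $b$, the absence of a pole in $\Pi a+Q\phi$ is then a finite linear system

$$\mathsf P\,\mathbf a+\mathsf Q\,\boldsymbol\phi=0\tag{2.8}$$

in their coefficients of degrees $-b,\dots,b-1$. The matrices $\mathsf P,\mathsf Q$ are analytic functions of the wall jet.

**Definition 2.3.** A wall jet is *ordinary* if, for some such $b$, the rank of $\mathsf Q$ is constant on nearby wall jets. An admissible path or experiment is *good* if all its crossings are transversal and ordinary.

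Good experiments form an open dense set, by Lemmas 3.1 and 3.2 below. Goodness is therefore no restriction on the system.

# 3. A Single Record: The Solution for Any Analytic System

## 3.1 The solution

**Theorem 3.1.** Consider any analytic system (2.1), with $\Lambda=M$.

(a) Every admissible experiment satisfies

$$V(e)=\{\xi\in\mathcal V(q(0)):\ \alpha\xi\in S(e)\}.$$

(b) For every $T$ there is an open dense set of good experiments, called *generic*, with the following property. There is a germ $\mathcal I(e)$ at $x_0$ of an analytic submanifold, with tangent space $V(e)$, such that:

1. every indistinguishable experiment near $e$ starts in $\mathcal I(e)$;
2. the points of $\mathcal I(e)$ are the initial states of an analytic family of indistinguishable experiments through $e$.

## 3.2 Proof

*Proof of (a).* The inclusion $\subset$ follows from Lemma 2.1. Conversely, take $\xi_0$ in the right-hand side, and let $a$ be the solution starting at $\alpha\xi_0$. Near $0$, and near each crossing, there is a function $\phi$ for which $\Pi a+Q\phi$ is an analytic hidden variation. Near $0$ we choose it so that $\xi(0)=\xi_0$.

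By Hermite interpolation, one real rational function $\phi$, with finite poles only at the crossings, agrees with all these local functions to any prescribed order. If that order is high enough, $\Pi a+Q\phi$ is analytic on $[0,T]$ and has $\xi(0)=\xi_0$. ◀

*Proof of (b).* **Step 1: a partial inverse.** Split $w=(w^1,w^2)$ so that the components of $\omega^2$ are a maximal independent subset of those of $\omega$ in $\mathcal M$. If $w^2$ is treated as known, the module becomes $\mathcal M/\langle\omega^2\rangle$, which is torsion. For that system (2.6) has no $\chi$, so $\omega^1=K\xi$ follows from finitely many derivatives of $C\xi=0$.

Let bold letters denote long enough lists of derivatives. We have shown that every vector in the kernel of $\partial\mathbf y/\partial\mathbf w^1$ over $\mathcal K$ has zero $w^1$-component. Let $\delta_1$ be a nonzero minor of maximal size of this matrix. Where $\delta_1\ne0$, solve the corresponding components of $\mathbf y$ for the corresponding variables. By the kernel property, these variables include $w^1$, and the solution for $w^1$ is independent of the remaining entries of $\mathbf w^1$. Thus, locally at real or complex jets,

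$$w^1=W(x,\mathbf u,\mathbf w^2,\mathbf y).\tag{3.1}$$

**Step 2: a supply of hidden variations.** The components of $\omega^2$ are a basis of $\mathcal M$ over the skew field of fractions of $\mathcal K[\mathsf D]$. Take the dual basis and clear denominators on the right. We obtain operators $T_j$, with coefficients in the ring, such that $T_j\psi$ is a hidden variation for every scalar function $\psi$. The $\omega^2$-part of $T_j\psi$ has a single nonzero entry $P_j\psi$, in position $j$. Let $\delta_2$ be the product of the leading coefficients of the scalar operators $P_j$.

By Lemmas 3.1 and 3.2, we may restrict attention to good experiments $e$ that meet $\{\delta\delta_1\delta_2=0\}$ only transversally and at interior times. Let $E\subset\mathbb C$ be a thin filled ellipse with major axis $[0,T]$, and let $\Gamma$ be its boundary. We take $E$ so thin that $e$ is holomorphic near $E$ and $\delta\delta_1\delta_2$ has only real zeros in $E$. By transversality, this remains true for nearby experiments.

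Let $\mathcal F$ denote the functions holomorphic near $E$ and real on the real axis, with uniform convergence on $E$ of all derivatives. The variations constructed in (a) belong to $\mathcal F$.

**Step 3: equations for indistinguishability.** Let $\mathbf d=(\mathbf u,\mathbf y)|_\Gamma$ be the data of an experiment near $e$. Let $\lambda=(z,w^2)$, with $z\in\mathbb R^n$ and the entries of $w^2$ in $\mathcal F$, be near its nominal value. Insert (3.1) in the dynamics, using the branch through the nominal jets, and integrate once around $\Gamma$ from $x(0)=z$. Impose

$$x\text{ returns to }z,\qquad\oint_\Gamma t^jw^1\,dt=0\ \ (j\ge0),\qquad h(x)=y\text{ on }\Gamma.\tag{3.2}$$

Write these equations as $\Psi(\mathbf d,\lambda)=0$. Their components are analytic on a common ball, for a fixed $C^l$ norm.

The first condition makes $x$ and $w^1$ single-valued and holomorphic near $\Gamma$. The second extends $w^1$ holomorphically to $E$, where it is close to the nominal input by the maximum principle. The state therefore extends too, and the third condition says that its output is $y$. The functions are real, since they are real near $t=0$. Conversely, a nearby experiment with data $\mathbf d$ satisfies (3.1) and (3.2).

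So the solutions of $\Psi(\mathbf d,\cdot)=0$ correspond, continuously, to the nearby experiments with data $\mathbf d$. The same argument applies to the linearized equations. It shows that $\ker\partial_\lambda\Psi$ consists of the pairs $(\xi(0),\omega^2)$ of the hidden variations in $\mathcal F$.

**Step 4: finite and locally constant ranks.** We use the index theorem of Komatsu and Malgrange [11, 13]. On a simply connected domain, the index of a scalar operator with holomorphic coefficients is its order minus the number of zeros of its leading coefficient. Its cokernel therefore has dimension at most that number of zeros. By Step 2, the ranks

$$\kappa=\operatorname{rank}\partial_\lambda\Psi,\qquad\kappa_2=\operatorname{rank}\partial_{w^2}\Psi$$

are finite and bounded on the experiments near $e$. They are lower semicontinuous, and

$$\dim V=n-\kappa+\kappa_2.\tag{3.3}$$

By Runge's theorem, both ranks can be computed with polynomial $\omega^2$. A hidden variation with polynomial $\omega^2$ extends to $E$, by the linearization of (3.1). Hence the ranks do not change when $E$ is made thinner.

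Suppose a rank exceeds its value at $e$ somewhere in a small ball around $e$. It then does so at a polynomial perturbation of $e$. By analyticity of minors, it does so at all small nonzero multiples of that perturbation. Consequently both ranks are locally constant on an open dense set of experiments, which does not depend on $E$. These are the generic experiments.

**Step 5: the remaining equations are redundant.** Let $e$ be generic. Let $U_1$ be a complement of $V(e)$ in $\mathbb R^n$, and let $U_2$ be a complement of $\ker\partial_{w^2}\Psi$. Then $U=U_1\oplus U_2$ has dimension $\kappa$, and $\partial_\lambda\Psi$ is injective on $U$. Centre the coordinates at $e$, and denote the remaining components of $\lambda$ by

$$s=(s_1,s_2)\in V(e)\oplus\ker\partial_{w^2}\Psi.$$

Solve $\kappa$ of the equations for the $U$-component. Any other equation then becomes an analytic function $R(\mathbf d,s)$. We claim that, for every $i$ and every experiment $e'$ in a fixed neighbourhood of $e$,

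$$\partial_s^iR\big(\mathbf d(e'),s(e')\big)=0.\tag{3.4}$$

For $i=0$ this is Step 3. Assume it for $i$, and differentiate along $e'+\epsilon(\xi(0),0,\omega)$, where $(\xi,\omega)$ is a hidden variation of $e'$ in $\mathcal F$. The derivative of $\mathbf d$ is zero. The derivative of $s$ is arbitrary, because $\ker\partial_\lambda\Psi$ is still a complement of $U$ at $e'$. This proves (3.4) for $i+1$.

Hence $R(\mathbf d(e),\cdot)\equiv0$, and the indistinguishable experiments near $e$ form a graph over $s$. By (3.3), the map $s\mapsto z$ has constant rank $\dim V(e)$ on this graph. Its $V(e)$-component is $s_1$, so $z$ depends on $s_1$ alone. Its image is $\mathcal I(e)$, and $s_2=0$ gives the required family. A thinner ellipse gives a manifold of the same dimension containing this one, hence the same germ. ◀

### 3.2.1 Intermediate technical results

Both lemmas hold for any $\Lambda$ as in Section 2.5.

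**Lemma 3.1.** Every path can be made good by an arbitrarily small change of its initial point and the addition of an arbitrarily small polynomial to $v$. Transversality can be achieved in the same way for any nonzero analytic function in place of $\delta$.

*Proof.* Flows are local diffeomorphisms and the required properties are open, so we may treat one analytic piece at a time. Put $\Delta(t,p)=\delta(q(t;p))$, where $p$ is the initial point. For a dense open set of $p$, both endpoints are off $\Sigma$.

Fix a complex neighbourhood of the interval with no zero of $\Delta$ on its boundary. The number of distinct zeros inside is locally bounded and lower semicontinuous in $p$. After a small change of $p$ it is locally constant. Each zero $\tau(p)$ then keeps its multiplicity $\nu$. It is analytic in $p$, being a simple zero of $\partial_t^{\nu-1}\Delta$, and real zeros stay real. Thus

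$$\Delta=(t-\tau(p))^\nu\cdot(\text{unit}).$$

Write $t-\tau(p)=\varsigma(t,q)$ in the coordinates $(t,q)$. Since $\delta$ does not depend on $t$, we have $\partial_t\varsigma=0$ where $\varsigma=0$. At a crossing time $t_*$, the function $\sigma=\varsigma(t_*,\cdot)$ therefore satisfies $\mathsf D\sigma=1$. The crossing is transversal.

The matrix $\mathsf Q$ depends on finitely many coordinates of the wall jet, and has locally constant rank on a dense open set of their values. We reach this set by moving $q(t_*)$ along the wall and adding a small polynomial to $v$. We do so at each crossing in turn. ◀

**Lemma 3.2.** Let $\gamma$ be good, and fix small closed discs around its crossings. Perturb its initial point slightly. Perturb $v$ by a piecewise analytic function that is small in $L^1$ on the interval, and holomorphic and uniformly small on the discs. Then the path remains good.

Moreover, $S$ is the common kernel of a family of linear forms that depend continuously on the path and analytically on its initial point. In particular, $\dim S$ is upper semicontinuous.

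*Proof.* The path changes little, uniformly on the interval and on the discs. Each disc still contains exactly one zero $t_*$ of $\sigma$, which is simple and real. Its wall jet remains ordinary.

A solution $a$ passes this crossing exactly when three conditions hold:

- it is single-valued on the boundary circle;
- $\oint(t-t_*)^ja\,dt=0$ for all $j\ge b$;
- $\mathsf P\mathbf a\in\operatorname{im}\mathsf Q$.

The coefficients $\mathbf a$ are contour integrals, and $\mathsf Q$ has constant rank. Continuing $a$ along the upper half-circles expresses all the conditions as linear forms in its initial value, with the stated dependence. ◀

# 4. Long Records: The Solution for Controllable Systems

## 4.1 The solution

We now assume that the system is *controllable on* $\Lambda$: any point of $\Lambda$ can be steered to any other within $\Lambda$ by bounded measurable $(u,w)$. The unknown input counts as a control in this assumption. Pole-free bundles are defined in Section 4.1.1.

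**Theorem 4.1.** Let the analytic system (2.1) be controllable on $\Lambda$, with $\delta\not\equiv0$ over $\Lambda$. There is a largest pole-free bundle $H$, and it has the following properties.

(a) Every good experiment in $\Lambda$, of any duration, satisfies $H(q(0))\subset V(e)$.

(b) From every jet $q\notin\Sigma$ starts a good experiment with polynomial inputs for which $V(e)=H(q)$. Equality in (a) persists for nearby experiments in $\Lambda$, and for every good experiment that contains one of them on a subinterval.

We call $\mathcal O^\infty=H^\perp$ the *long-record observability codistribution*. It contains $\mathcal O$. The next theorem is the counterpart of [14, Theorem 2.1] for long records.

**Theorem 4.2.** (a) Let the analytic system be controllable on $M$. An analytic function $\theta$ on $M$ is observable from long records if and only if $\nabla\theta\in\mathcal O^\infty$. In that case it is determined by experiments starting from a dense open set of jets.

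(b) Let $M=M_0\times\Theta$, where $\Theta$ carries constant parameters, and let the system be controllable on each slice $M_0\times\{\vartheta\}$. For $\vartheta$ outside a meagre set, every generic experiment in the slice satisfies $T_{x_0}\mathcal I(e)\supset H(q(0))$. Equality holds for some generic experiments, whose initial jets are dense over the slice.

### 4.1.1 Ingredients of the solution

**Definition 4.1.** Let $H(q)\subset\mathbb R^n$ be an analytic bundle of constant rank over the jets off $\Sigma$. It is *pole-free* if the following holds near every full jet off $\Sigma$ and near every ordinary wall jet. There are *analytic* matrices $X,\Omega,N$, functions of the full jet, such that

$$CX=0,\qquad\mathsf DX=AX+G\Omega+XN,\tag{4.1}$$

and the columns of $X$ span $H$ off $\Sigma$.

The number of columns is free, and $X$ may lose rank on a wall. If poles were allowed, a basis of $\mathcal V$ would solve (4.1). The whole difference between short and long records thus lies in solving the same equation over analytic functions instead of meromorphic ones.

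## 4.2 Proof

*Proof of Theorem 4.1.* Let $r$ be the minimum of $\dim S(\gamma)$ over all good paths. Call a good path *complete* if it attains $r$. By Lemma 3.2, completeness is stable under perturbation. A good path that contains a complete one is complete, because transport is injective.

**Step 1: complete paths start and end at every jet off $\Sigma$.** Polynomial inputs with prescribed jets at both ends are dense in $L^1$. So controllability lets us steer (2.7) from any jet to any neighbourhood of any other jet.

Put such a piece before or after a complete path, and apply Lemma 3.1. The initial points of complete paths therefore form a dense open set, and so do their final points.

By Nagano's theorem [19], the Lie algebra of the vector fields in (2.1) spans the tangent spaces of $\Lambda$. Bracketing the $Z_i$ repeatedly with $Z_0$ produces all the input coordinate fields, then the $f^i$ and the columns of $G$. Hence (2.7) is also bracket generating. By Krener's theorem [12], the points reachable from $q\notin\Sigma$ with piecewise constant $v$, without meeting $\Sigma$, contain an open set. The same holds backward in time. These open sets meet the two dense sets above, which proves the claim.

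**Step 2: an invariant bundle.** Let $\gamma_0$ be a complete path ending at $q$, and let $\gamma$ be any good path starting at $q$. Their concatenation has $\dim S\ge r$. Therefore

$$S^+(\gamma_0)\subset S(\gamma),\tag{4.2}$$

with equality if $\gamma$ is complete. Thus $\bar H(q)=S^+(\gamma_0)$ does not depend on $\gamma_0$. Since the concatenation is complete, every good path transports $\bar H$ onto $\bar H$.

Now move the initial point of a complete path. By Lemma 3.2, $\bar H$ is locally a kernel of constant dimension of analytic linear forms. It is therefore an analytic bundle. Define

$$H(q)=\{\xi\in\mathcal V(q):\ \alpha\xi\in\bar H(q)\}.$$

This is an analytic bundle, because $\alpha$ maps $\mathcal V(q)$ onto $\mathbb R^d$. Statement (a) follows from (4.2) and Theorem 3.1(a).

**Step 3: polynomial inputs.** Take a complete path from $q$. Make $v$ continuous by changing it on short intervals around its switching times. The union of the time interval and the discs of Lemma 3.2 is compact, with connected complement. By Mergelyan's theorem we can approximate $v$ uniformly on this union by polynomials, which we make real by symmetrization. By Lemma 3.2 the resulting experiment is complete. Together with the stability of completeness, this proves (b).

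**Step 4: $H$ is the largest pole-free bundle.** Proposition 4.1 below shows that $H$ is pole-free.

Let $H'$ be any pole-free bundle. Cut a complete path, at points off $\Sigma$, into analytic pieces that each lie in one neighbourhood of Definition 4.1. On such a piece, every solution of $\dot c=-Nc$ gives an analytic hidden variation $(Xc,\Omega c)$. Any vector of $H'$ at the left end is thus continued to a vector of $H'$ at the right end.

The function $a=\alpha\xi$ obtained in this way is continuous at the cuts and passes all the crossings. Hence $H'\subset\mathcal V$ and $\alpha H'\subset\bar H$, that is, $H'\subset H$. ◀

*Proof of Theorem 4.2.* (a) Suppose $\nabla\theta\,H=0$. Complete generic experiments form an open set, and their initial jets are dense. Take one, and let $e_s$ be the family of Theorem 3.1(b). The derivatives of its initial state lie in $V(e_s)$, which equals $H$ by completeness. So $\theta$ is constant on $\mathcal I(e)$, and $e$ determines $\theta$.

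Conversely, suppose an open set of experiments determines $\theta$. Theorems 3.1(b) and 4.1(a) give $\nabla\theta\,H=0$ on an open set of jets. By analyticity, the identity holds on a whole component of the complement of $\Sigma$. It extends across an ordinary wall jet, because $\nabla\theta\,X$ is analytic there. Good paths join any two components, so it holds everywhere.

(b) For $\vartheta$ outside a nowhere dense set, $\delta\not\equiv0$ over the slice. An experiment that is good in $M$ is good in its slice. This gives the inclusion.

Fix an integer $j$, a rational duration, a rational point of $M_0$ and polynomial inputs with rational coefficients. The values of $\vartheta$ for which these data define an experiment form an open set. By Theorem 3.1(b), it has a dense open subset on which the experiment is within $1/j$, on $|t|\le j$, of a generic polynomial experiment in the same slice. Remove the countably many nowhere dense exceptional sets.

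In each remaining slice, approximate a complete polynomial experiment first by rational data and then by a generic experiment. It stays complete, which gives equality. ◀

### 4.2.1 Intermediate technical results

It remains to turn the passing of solutions along individual paths into analytic matrices that serve all paths at once.

**Lemma 4.1.** Near every wall jet there are matrices $Y$ and $N$ such that $\sigma^bY$ and $N$ are analytic, the columns of $Y$ are a basis of $\bar H$ off the wall, and

$$\mathsf DY=\mathcal AY+YN.\tag{4.3}$$

Off $\Sigma$, every local analytic basis of $\bar H$ satisfies (4.3) with an analytic $N$.

*Proof.* The last assertion expresses the invariance of $\bar H$ along short paths with constant $v$.

At the wall jet, let $v^*$ be the value of $v$, and put $Z_*=Z_0+\sum v_i^*Z_i$. Choose coordinates $(s,z)$ in which $Z_*=\partial_s$ and the wall is $s=0$. We work in a small complex polydisc, where $\delta=s^\nu\cdot(\text{unit})$.

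Consider a short path with polynomial $v$ close to $v^*$ that crosses this wall. By Lemma 3.1 it is a limit of good paths, uniformly on a disc of complex time. Passing to the limit, we see that its solutions starting in $\bar H$ are single-valued around the crossing, have poles of order at most $b$, and end in $\bar H$.

Choose an analytic basis of $\bar H$ on $s=-\varrho$, for a small $\varrho>0$, and continue it by $\partial_sY=\mathcal AY$. For real $z$, the matrix $Y$ is single-valued with a pole of order at most $b$. The same holds for complex $z$ by the identity theorem. So $s^bY$ is analytic, and $Y$ has rank $r$ where $s\ne0$.

Invariance at real points, followed by analytic continuation, gives $Z_iY=YN_i$ with $N_i$ holomorphic for $s\ne0$. We must show that the singularity of $N_i$ is removable.

Fix a real $z$ and a real polynomial $\pi$. Start from $(-\varrho,z)$ at time $-\varrho$, and add $\epsilon\pi(t)$ to the $i$-th entry of $v^*$. Along this path $q_\epsilon$, the solutions in $\bar H$ are $a=Yc$, where

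$$\dot c=-\epsilon\,\pi(t)\,N_i(q_\epsilon(t))\,c.$$

Both $a$ and $Y$ are single-valued on $|t|=\varrho$. So this equation has trivial monodromy for all small real $\epsilon$. Differentiating the monodromy at $\epsilon=0$ gives

$$\oint_{|s|=\varrho}\pi(s)\,N_i(s,z)\,ds=0.$$

Since $\pi$ is arbitrary, all negative Laurent coefficients of $N_i$ vanish. This holds for real $z$, and hence for all $z$. Take $N=\sum(v_i-v_i^*)N_i$. ◀

**Proposition 4.1.** The bundle $H$ is pole-free.

*Proof.* Work near an ordinary wall jet, with $Y,N$ as in Lemma 4.1. Along a path that crosses at $t=0$, the solutions in $\bar H$ are $a=Yc$ with $\dot c=-Nc$. Their coefficients in (2.8) are $\mathbf a=\mathsf Yc(0)$, where $\mathsf Y$ is analytic in the wall jet.

All these solutions pass, by (4.2). Since $\mathsf Q$ has constant rank, (2.8) has a solution of the form

$$\phi(t)=\sum_{j=-b}^{b-1}t^j\varphi_j\,c(0),\tag{4.4}$$

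with matrices $\varphi_j$ analytic in the wall jet.

We now express (4.4) through the current jet instead of the jet at the crossing. There are analytic functions $\tau,\Phi_j$ of the full jet, equal to $0,\varphi_j$ on the wall, such that

$$\mathsf D\tau\equiv1,\qquad\mathsf D\Phi_j\equiv\Phi_jN\pmod{\sigma^{2b}}.$$

To construct them, start from any analytic extensions. An error $\sigma^i\varepsilon$ in one of these equations is raised to order $i+1$ by subtracting $\sigma^{i+1}\varepsilon/((i+1)\mathsf D\sigma)$ from the unknown. Finitely many corrections suffice.

Put $\Phi=\sum_j\tau^j\Phi_j$. Along each nearby crossing we have $\tau=t+O(t^{2b+1})$ and $\Phi_jc=\varphi_jc(0)+O(t^{2b+1})$. Hence $\Phi c-\phi=O(t^b)$, and $\Pi Yc+Q(\Phi c)$ is an analytic hidden variation.

Using $\dot c=-Nc$, write this variation as $(Xc,\Omega c)$. The matrices $X,\Omega$ are meromorphic in the full jet, with poles at most on the wall. A pole would appear along some nearby crossing, so they are analytic. Since $(Xc,\Omega c)$ solves (2.3) for every path and every $c(0)$, they satisfy (4.1). Moreover $\alpha X=Y$.

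It remains to add $\mathcal V\cap\ker\alpha$. Take $a=0$ and $\phi=\sigma^b\psi$, where $\psi$ is polynomial in time, of degree at most the order of $Q$. The list $c'=(\psi,\dot\psi,\dots)$ obeys a linear equation with constant coefficients. Write $Q(\sigma^b\psi)=(X'c',\Omega'c')$. As before, $X',\Omega'$ are analytic and satisfy (4.1). Off the wall, the derivatives of $\phi$ that enter $Q$ are arbitrary, so $X'$ spans $\mathcal V\cap\ker\alpha$ by Lemma 2.1. Therefore $[X\ X']$ spans $H$.

Near a jet off $\Sigma$, use the same construction with $\Phi=0$ and $\sigma=1$. ◀

# 5. Unknown Input Reconstruction with Smooth Inputs

At simple crossings, the information gained does not depend on analyticity of the inputs, and it is stable under errors in the output.

**Theorem 5.1.** Let $e$ be an analytic experiment with $V(e)=0$. Suppose that, for $m$ of the outputs $\tilde h$, the determinant of $\mu=\partial_x\tilde h\,G$ has only simple zeros along $e$, and none at the endpoints. Then there are $j$ and $c$ with the following property. Any two experiments with smooth inputs and the same known input, whose initial states are close to that of $e$ and whose inputs are $C^{j+1}$-close to those of $e$, satisfy

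$$|x_0'-x_0''|+\|w'-w''\|_{C^{j-1}}\le c\,\|y'-y''\|_{C^{j+1}}.$$

*Proof.* The differences $\xi,\omega,\eta$ of the states, unknown inputs and outputs satisfy $\dot\xi=A\xi+G\omega$ and $\eta=C\xi$ exactly, if $A,G,C$ are replaced by suitable mean values. These are close to the nominal matrices in $C^{j+1}$, $C^{j+2}$ and $C^{j+2}$ respectively.

Let $\tilde C,\tilde\eta$ be the selected rows. Put $\mu=\tilde CG$ and $P=\dot{\tilde C}+\tilde CA$. Near a zero $t_*$ of $\det\mu$, the matrix $R=(t-t_*)\mu^{-1}$ is bounded in $C^{j+1}$, and

$$(t-t_*)\,\omega=R(\dot{\tilde\eta}-P\xi),\qquad(t-t_*)\,\dot\xi=B\xi+GR\dot{\tilde\eta},\tag{5.1}$$

where $B=(t-t_*)A-GRP$. Choose $j>2\sup|B|+2$, using the nominal $B$ on fixed intervals around the zeros.

Differentiating the second equation $j$ times and integrating gives

$$\xi^{(j)}(t)=\int_0^1s^{j-1}\big(B\xi^{(j)}+\varepsilon\big)\big(t_*+s(t-t_*)\big)\,ds,$$

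with $\|\varepsilon\|_\infty\le c(\|\xi\|_{C^{j-1}}+\|\eta\|_{C^{j+1}})$. By the choice of $j$, the term in $B$ can be absorbed on the left. Division by $t-t_*$ in the first equation costs one derivative, and away from the zeros the equations are regular. Hence

$$\|\xi\|_{C^j}+\|\omega\|_{C^{j-1}}\le c\big(\|\xi\|_{C^{j-1}}+\|\eta\|_{C^{j+1}}\big).\tag{5.2}$$

Suppose that $\|\xi\|_{C^{j-1}}$ is not bounded by a multiple of $\|\eta\|_{C^{j+1}}$ along some sequence of pairs tending to $e$. Normalize it to $1$. By (5.2) and the Arzelà–Ascoli theorem, we obtain a nonzero solution of (2.3) along $e$, with $\xi\in C^{j-1}$ and $\omega$ continuous.

This solution is analytic at each $t_*$. Indeed, its Taylor polynomial of degree $j-1$ extends to a formal solution of $(t-t_*)\dot\xi=B\xi$, because $iI-B(t_*)$ is invertible for $i\ge j$. Formal power series solutions at such a singularity converge [2, Chapter 4]. The difference of the two solutions is $o(|t-t_*|^{j-1})$. On either side of $t_*$, a nonzero solution is bounded below by a multiple of $|t-t_*|^{\sup|B|}$, so the difference vanishes. Then $\omega$ is continuous and meromorphic, hence analytic.

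Finally, $\omega=-\mu^{-1}P\xi$ near $t=0$, so $\xi(0)\ne0$. This contradicts $V(e)=0$, and (5.2) gives the estimate. ◀

# 6. Applications

## 6.1 Systems with known symmetries

Unobservable directions are often given as infinitesimal symmetries. In that case the criterion reduces to an inspection of poles.

**Proposition 6.1.** Under the assumptions of Theorem 4.1, suppose that (2.4) has no $\phi$. Suppose also that $\mathcal V$ has a basis $X$ over $\mathcal K$ satisfying (4.1) with $N=0$, and use this basis in Lemma 2.1. Then $H$ consists of the vectors $Xc$, with $c$ constant, such that $(Xc,\Omega c)$ has no pole on any wall.

*Proof.* We may take $a=c$ and $\mathcal A=0$. Transport is then the identity, so $\bar H$ is a constant subspace. It consists of the vectors $c$ that pass all ordinary crossings. Ordinary wall jets are dense, so these are exactly the vectors without poles. ◀

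Take the oscillator (2.2) on $(x_1,x_2)\ne0$. For fixed coefficients it is controllable: it is a double integrator in each half-plane, and trajectories cross $x_1=0$ in both directions. Its symmetries are $X_i=\partial/\partial c_i$, with $\Omega_i=-x_2^i/x_1$. No nonzero constant combination is regular on $x_1=0$. Thus $\operatorname{rank}\mathcal O=2$, while $\operatorname{rank}\mathcal O^\infty=l+2$. One output and one unknown input already allow an arbitrarily large gap.

## 6.2 A unicycle in a current

Take the unicycle of [14], with unknown speed $w$ and a bearing sensor. Add a compass and a known uniform current of strength $c$. In polar coordinates, with $r>0$ and real angles,

$$\dot r=w\cos(\theta-\varphi)+c\cos\varphi,\qquad r\dot\varphi=w\sin(\theta-\varphi)-c\sin\varphi,\qquad\dot\theta=u,$$

and $y=(\varphi,\theta)$. The input fields are bracket generating and the inputs are unbounded, so the system is controllable. Hidden variations satisfy

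$$\omega\sin(\theta-\varphi)=\dot\varphi\,\xi_r,\qquad\dot\xi_r=\dot\varphi\cot(\theta-\varphi)\,\xi_r.$$

So $\mathcal V=\operatorname{span}\{\partial_r\}$ for every $c$.

If $c=0$, then $X=r\partial_r$ and $\Omega=w$ solve (4.1) without poles. The range remains unobservable from long records.

If $c\ne0$, consider a crossing of $\theta=\varphi$. There $\xi_r$ behaves like $|t-t_*|^\rho$, where $\rho=\dot\varphi/(u-\dot\varphi)$ and $\dot\varphi=-c\sin\varphi/r$. This exponent is not an integer on an open set of wall jets. Hence $H=0$, and the range is observable from long records.

## 6.3 The gain is stable under changes of the model

**Proposition 6.2.** Consider an analytic system, controllable on $M$, with one output $h$ and one unknown input field $g$. Suppose that at some point $L_gh=0$, $L_g^2h\ne0$ and $\nabla h\ne0$. Then $\mathcal O^\infty$ is strictly larger than $\mathcal O=\operatorname{span}\{\nabla h\}$.

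*Proof.* Where $L_gh\ne0$, the hidden variations are the solutions in $\ker C$ of

$$\dot\xi=\big(A-g\,\nabla L_Fh/L_gh\big)\xi.$$

This equation preserves $C\xi$. At a crossing through the given point, the trace of its matrix has residue $\rho=-L_gL_Fh/L_FL_gh$, which tends to $-1$ as $w\to\infty$.

By Liouville's formula, the exterior product of $n-1$ independent solutions in $\ker C$ has size comparable to $|t-t_*|^\rho$. It is unbounded when $\rho<0$. Hence $\dim V(e)<n-1$ on an open set of experiments, and Theorem 4.1(a) applies. ◀

## 6.4 No rank condition of bounded order can replace the criterion

Let $l\ge1$ and $\hat s=s_0s_1\cdots s_l$. For real constants $\rho_0,\dots,\rho_l$, consider

$$\dot s_i=w_i,\qquad\dot z=w,\qquad\dot\eta=\hat s\,w-z\sum_{i=0}^l\rho_i\frac{\hat s}{s_i}w_i+s_1w_0,\qquad y=(s_0,\dots,s_l,\eta).\tag{6.1}$$

All the inputs are unknown.

**Proposition 6.3.** The polynomial system (6.1) is controllable. Its state fails to be observable from long records exactly when every $\rho_i$ is a nonnegative integer. Consequently:

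(a) no fixed finite list of rank and sign conditions on the data and their derivatives, even quantified over the state, decides observability from long records;

(b) no algorithm decides whether all members of a polynomial family of controllable systems, defined over $\mathbb Z$, are observable from long records.

*Proof.* The polynomial one-form that defines $\dot\eta$ is not closed, as one sees on $z=0$. So brackets generate $\partial_\eta$ at every point, and this driftless system is controllable.

The only nonzero state component of a hidden variation is $\xi_z$, which is locally a constant multiple of $\prod|s_i|^{\rho_i}$. It passes a transversal crossing of $s_i=0$ exactly when $\rho_i$ is a nonnegative integer. Theorems 4.1 and 4.2 give the first assertion.

By the Tarski–Seidenberg theorem, a test as in (a) accepts a semialgebraic set of vectors $\rho$. The set found here is not semialgebraic.

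For (b), put $\rho_0=-P(\rho_1,\dots,\rho_l)^2$, where $P$ is an integer polynomial. Some member of the family is unobservable exactly when $P$ has a zero in the nonnegative integers, which is undecidable [18]. ◀

The encoding of integers as exponents of a singular differential equation is a known device; see Denef and Lipshitz [4].

# 7. Conclusion

With unknown inputs, a long generic record can reveal more than any short one. For controllable analytic systems, both cases are governed by equation (4.1). Its meromorphic solutions describe what records without crossings hide. Its solutions without poles describe what generic records hide however long they are, and one polynomial experiment leaves nothing else hidden. A negative verdict of a rank test is therefore final exactly when a nonzero pole-free bundle exists.

The results are local in the unknown input as well as in the state, and they do not exclude distant indistinguishable experiments. The criterion is exact, but it is not a general terminating algorithm. Proposition 6.3 rules out such an algorithm for families. Decidability for a single controllable polynomial system is not settled here.
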